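# Strong convergence of the viscosity gradient-projection algorithm with cycles of long steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Xu's viscosity gradient-projection algorithm in a Hilbert space, for a solvable convex problem with $L$-Lipschitz gradient. Cui and Wang proved strong convergence when the steps stay in a compact subinterval of $(0,2/L)$. We prove it for steps that are bounded away from zero and form cycles of an explicit recursive type. The last step of a cycle may be as long as a fixed fraction, less than one, of $2/L$ plus the sum of the other steps of the cycle. For cycles of bounded length, the viscosity weights need only tend to zero and have a divergent sum. The bound on the last step is exact for periodic cycles of this type, and we determine all admissible step sequences of period two. Under a further condition on the weights, the steps may be unbounded. One choice of parameters gives both strong convergence and a best-iterate objective error $o(n^{-\log_2(1+\sqrt2)})$.

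*2020 Mathematics Subject Classification.* 47J25, 65K05, 90C25.

*Key words and phrases.* Gradient-projection algorithm, viscosity approximation, strong convergence, long steps.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, and $f:\mathcal H\to\mathbb R$ is convex with $L$-Lipschitz gradient. We assume that the problem

$$\min_{x\in C}f(x)\tag{1.1}$$

has a nonempty solution set $\Omega$. In infinite dimension the gradient-projection algorithm may converge only weakly. Xu [13] therefore considered the iteration

$$x_{n+1}=\theta_nh(x_n)+(1-\theta_n)P_C(x_n-r_n\nabla f(x_n)),\qquad x_0\in C,\tag{1.2}$$

where $r_n>0$, $\theta_n\in[0,1]$, and $h:C\to C$ is a contraction with constant $\rho<1$. Its intended limit is the unique point $x^*$ with $x^*=P_\Omega h(x^*)$. Cui and Wang [5, Theorem 3.1] removed Xu's bounded variation hypotheses. They showed that $x_n\to x^*$ in norm whenever

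$$\theta_n\to0,\qquad\sum\theta_n=\infty,\tag{1.3}$$

$$0<\liminf r_n\le\limsup r_n<2/L.\tag{1.4}$$

Later work includes Tikhonov-regularized forward-backward methods with variable steps [3] and, for constant $h$ and $C=\mathcal H$, steps tending to zero [4]. In these results, and in all strong convergence theorems for (1.2) that we know, the steps are eventually at most $2/L$. That bound makes $P_C(I-r_n\nabla f)$ nonexpansive.

Without the viscosity term, occasional longer steps are known to be useful. Grimmer [7] analyzed periodic patterns of long steps for gradient descent. Altschuler and Parrilo [1] obtained the rate $O(n^{-\log_2(1+\sqrt2)})$, at horizons $n=2^k-1$, with their silver steps. Zhang and Jiang [14] and Grimmer, Shu and Wang [8] found general rules for joining step patterns. Bok and Altschuler [2] carried the silver rate over to proximal gradient descent. These results bound objective values or gradient norms. They do not give norm convergence in infinite dimension or identify a limit. Nor can they simply be inserted into (1.2): the viscosity terms are not summable, and long steps amplify them.

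We show that (1.2) remains strongly convergent far beyond (1.4). Theorem 3.1 contains the theorem of Cui and Wang as the case of cycles with one step. It has the following consequences.

(i) Under (1.3) alone, one may repeat $k\ge1$ steps of length $1/L$ followed by one step of length $\alpha/L$, where $1\le\alpha<k+2$. The bound $k+2$ is exact. Other periodic patterns have arbitrarily large average step (Corollary 3.3).

(ii) Two alternating steps $r,r'$ guarantee $x_n\to x^*$ for all problems and all weights satisfying (1.3) if and only if $|r-r'|<2/L$ and $1/r+1/r'>L$ (Corollary 3.4).

(iii) For suitable weights and unbounded steps, the whole sequence converges strongly and the best objective error is $o(n^{-1.27})$ (Corollary 3.5). No choice of parameters with $r_n\le2/L$ guarantees this rate (Remark 3.6).

Our steps are bounded away from zero, so the vanishing-step result of [4] is not included.

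The rule for joining patterns is that of [8, 14], and its induction follows [14]. The idea of reusing an unconstrained proof in the constrained case appears in [2]. The main new tool is an indefinite bilinear form that absorbs the projection (Lemma 2.5). It lets the induction run for constrained and perturbed iterates, without loss in the admissible steps.

## 2. Preliminary

For a finite string $P$ of positive numbers, $|P|$ denotes the sum of its entries and $\#P$ their number.

**Definition 2.1.** Let $\mathcal P$ be the smallest class of strings with the following properties.

(1) Every string with entries in $(0,\sqrt2]$, including the empty string, belongs to $\mathcal P$.

(2) Let $A,B\in\mathcal P$, $a=1+|A|$ and $b=1+|B|$, and let $\beta>0$ solve $\beta(a+b+\beta)=ab$. Then $(A,1+\beta,B)\in\mathcal P$.

A *cycle* is a string $(P,\alpha)$ with $P\in\mathcal P$ and $\alpha>0$, where $\alpha\ge1$ unless $P$ is empty.

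In (2) we have $\beta<\min\{a,b\}$. With $\chi=1+\sqrt2$, the class $\mathcal P$ contains the silver strings of [1]:

$$\pi_0=\emptyset,\qquad\pi_{j+1}=(\pi_j,1+\chi^{j-1},\pi_j),\qquad\#\pi_j=2^j-1,\qquad|\pi_j|=\chi^j-1.$$

**Lemma 2.2** (see [10, Theorem 2.1.5]). *For $x,y\in\mathcal H$,*

$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\tfrac1{2L}\|\nabla f(x)-\nabla f(y)\|^2.$$

This follows, in any Hilbert space, by applying the descent lemma to $f-\langle\nabla f(y),\cdot\rangle$, which is minimal at $y$.

**Lemma 2.3** (see [12]). *Let $s_j\ge0$ and $s_{j+1}\le(1-a_j)s_j+a_jb_j$, where $a_j\in[0,1]$, $\sum a_j=\infty$ and $\limsup b_j\le0$. Then $s_j\to0$.*

Replacing $f$ by $f/L$ and $r_n$ by $Lr_n$, we take $L=1$ in the rest of this section and in all proofs. Fix $z\in\Omega$. Put $p=\nabla f(z)$ and $\gamma(y)=\langle p,y-z\rangle$, so that $\gamma\ge0$ on $C$. For a sequence generated by (1.2), set $y_0=x_0$ and

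$$y_{n+1}=P_C(x_n-r_n\nabla f(x_n)),\qquad e_n=x_n-y_n,\qquad f_n=f(x_n)-f(z)-\gamma(x_n),$$

$$g_n=\nabla f(x_n)-p,\qquad w_n=(x_n-y_{n+1})/r_n,\qquad\sigma_n=w_n-g_n.$$

Lemma 2.2 and the variational characterization of $P_C$ give

$$\tfrac12\|g_n\|^2\le f_n\le\langle g_n,x_n-z\rangle-\tfrac12\|g_n\|^2,\tag{2.1}$$

$$\gamma(y)-\gamma(y_{n+1})\ge\langle\sigma_n,y-y_{n+1}\rangle\qquad(y\in C).\tag{2.2}$$

Now fix a block of indices $m\le k\le N$ on which $r_k\ge\tau$, where $0<\tau\le1$. With maxima taken over the block, let

$$S=1+\sum_{k=m}^Nr_k,\qquad\varepsilon=\sum_{m<k\le N}\|e_k\|,\qquad\bar\sigma=\max\|\sigma_k\|,$$

$$\mu=\max(\|g_k\|+\|\sigma_k\|),\qquad\omega=\varepsilon\mu/\tau.$$

Put $\gamma_m=\gamma(y_m)+\bar\sigma\|e_m\|$ and $\gamma_k=\gamma(y_k)$ for $m<k\le N+1$. All these numbers are nonnegative. By the choice of $\gamma_m$, (2.2) gives $\gamma_m-\gamma_{i+1}\ge\langle\sigma_i,x_m-y_{i+1}\rangle$ for every $i$ in the block.

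Define $X_m=x_m$ and $X_{k+1}=X_k-r_kw_k$. Each of the vectors $x_k-X_k$ ($m\le k\le N$) and $y_k-X_k$ ($m<k\le N+1$) is a partial sum of $e_{m+1},\dots,e_N$. Two such partial sums differ by at most $\varepsilon$. Hence, for $m\le i\le N$,

$$f_l-f_i-\tfrac12\|g_l-g_i\|^2\ge\langle g_i,X_l-X_i\rangle-\varepsilon\|g_i\|\qquad(m\le l\le N),\tag{2.3}$$

$$\gamma_l-\gamma_{i+1}\ge\langle\sigma_i,X_l-X_{i+1}\rangle-\varepsilon\|\sigma_i\|\qquad(m\le l\le N+1).\tag{2.4}$$

Let $t_k=(\gamma_k-\gamma_{k+1})/r_k$. On an auxiliary real vector space with basis $G_m,\dots,G_N$, define a symmetric bilinear form by

$$[G_i,G_k]=\langle g_i,g_k\rangle-\langle\sigma_i,\sigma_k\rangle+t_i+t_k.$$

We abbreviate $[U,U]$ to $[U]$, which may be negative. Note that

$$[G_l-G_i]=\|g_l-g_i\|^2-\|\sigma_l-\sigma_i\|^2\le\|g_l-g_i\|^2.\tag{2.5}$$

Finally, set

$$\kappa_k=[G_k]+2\omega,\qquad\varphi_k=f_k+\gamma_k-\tfrac12[G_k],\qquad\delta_k=2r_k\varphi_k+r_k(2-r_k)\kappa_k.$$

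(When all $e_k$ vanish, $[G_k]$ is the quantity in the proximal Polyak–Łojasiewicz inequality of [9].)

**Lemma 2.4.** *For $m\le k\le N$ we have $\kappa_k\ge\|w_k\|^2$ and*

$$\|y_{k+1}-z\|^2+2\gamma_{k+1}\le\|x_k-z\|^2+2\gamma_k-\delta_k-r_k\|\sigma_k\|^2+2\omega.\tag{2.6}$$

*If $r_k\ge1$, then $\varphi_k\ge0$. If $r_k\le1$, then $\delta_k\ge r_k\kappa_k$.*

*Proof.* Write $r=r_k$. By (2.4), $t_k\ge\langle\sigma_k,w_k\rangle-\omega$. Since $\|g_k\|^2-\|\sigma_k\|^2=\|w_k\|^2-2\langle\sigma_k,w_k\rangle$, it follows that $\kappa_k\ge\|w_k\|^2$. By (2.1) and $t_k\le\gamma_k/r$,

$$2\varphi_k+\kappa_k\ge\|g_k\|^2+2\gamma_k+2\omega\ge\min\{1,r\}\kappa_k.$$

This proves the last two assertions.

Take squared norms in $y_{k+1}-z+r\sigma_k=x_k-z-rg_k$. Using (2.1), and (2.2) with $y=z$, we get

$$\|y_{k+1}-z\|^2\le\|x_k-z\|^2-r\|\sigma_k\|^2-\Big(2rf_k+2r\gamma_{k+1}+r(1-r)(\|g_k\|^2-\|\sigma_k\|^2)\Big).$$

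The expression in large parentheses equals $\delta_k-2(\gamma_k-\gamma_{k+1})-2r(2-r)\omega$. As $r(2-r)\le1$, (2.6) follows. □

Put $Z_m=0$, $Z_{k+1}=Z_k-r_kG_k$, and

$$Q_{li}=(f_l+\gamma_l)-(f_i+\gamma_i)-[G_i,Z_l-Z_i]-\tfrac12\|g_l-g_i\|^2.$$

For unconstrained, unperturbed gradient descent each $Q_{li}$ is nonnegative. In our setting the following sums of them can still be controlled.

**Lemma 2.5.** *For $m\le l\le n\le N$,*

$$\sum_{l<i\le n}r_iQ_{li}\ge-\varepsilon\mu\sum_{l\le i\le n}r_i,\qquad\sum_{l\le i<n}r_iQ_{ni}\ge-\varepsilon\mu\sum_{l\le i<n}r_i.\tag{2.7}$$

*Proof.* We use the identity

$$\langle g_i,w_k\rangle-\langle\sigma_k,w_i\rangle=[G_i,G_k]-t_i-t_k.\tag{2.8}$$

Add (2.3) for the pairs $(l,i)$, $l<i\le n$, with weights $r_i$, and (2.4) for the pairs $(n+1,k)$, $l\le k<n$, with weights $r_k$. The inner products on the right add up to the sum of (2.8) over $l\le k<i\le n$ with weights $r_ir_k$. Moreover,

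$$\sum_{l\le k<i\le n}r_ir_k(t_i+t_k)=\sum_{l<i\le n}r_i(\gamma_l-\gamma_i)+\sum_{l\le k<n}r_k(\gamma_{k+1}-\gamma_{n+1}).$$

Since $Z_l-Z_i=\sum_{l\le k<i}r_kG_k$, rearranging gives the first inequality.

For the second, add (2.3) for the pairs $(n,i)$, $l\le i<n$, with weights $r_i$, and (2.4) for the pairs $(l,k)$, $l\le k<n$, with weights $r_k$. The inner products now add up to minus the sum of (2.8) over $l\le i\le k<n$ with weights $r_ir_k$. Conclude by using

$$\sum_{l\le i\le k<n}r_ir_k(t_i+t_k)=\sum_{l\le k<n}r_k(\gamma_l-\gamma_{k+1})+\sum_{l\le i<n}r_i(\gamma_i-\gamma_n).\qquad□$$

The next lemma gives constrained and perturbed counterparts of descent inequalities from [11] and [14, Lemma 3.5]. Let $K_0=20/\tau$.

**Lemma 2.6.** (1) *If $m\le n<N$ and $\alpha=r_n\le\sqrt2$, then $\kappa_{n+1}\le\kappa_n+K_0\omega$ and*

$$2(\varphi_n-\varphi_{n+1})\ge(\alpha-2)\kappa_n+(\alpha+2)\kappa_{n+1}-K_0\omega.$$

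(2) *Let $m\le n<n'\le N$, $r_n=1+\beta\ge1$, $r_{n'}\ge1$ and $b=1+\sum_{n<k<n'}r_k$. Then*

$$\sum_{n<k<n'}\delta_k+\kappa_{n'}\le(b-\beta)\varphi_n+(b+\beta-2)\varphi_{n'}+\beta^2\kappa_n+6(b+\beta)\omega.\tag{2.9}$$

*Proof.* (1) Write $u=[G_n]$, $u'=[G_{n+1}]$, $E=\|g_n-g_{n+1}\|^2$ and $\Delta=f_n+\gamma_n-f_{n+1}-\gamma_{n+1}$. By (2.7), $Q_{n,n+1}\ge-3\omega$ and $Q_{n+1,n}\ge-\omega$. By (2.5), $2[G_n,G_{n+1}]\ge u+u'-E$. Hence

$$\alpha(u+u')-(\alpha-1)E-6\omega\le2\Delta\le2\alpha u-E+2\omega.$$

Thus $\alpha(u-u')\ge(2-\alpha)E-8\omega$. Since $\alpha\le\sqrt2$, we have $(2-\alpha)/\alpha\ge\max\{0,\alpha-1\}$, and so

$$u-u'\ge\max\{0,\alpha-1\}E-8\omega/\tau.$$

This proves the first claim. Inserting it in the lower bound for $2\Delta$ gives

$$2(\varphi_n-\varphi_{n+1})=2\Delta-(u-u')\ge(\alpha-2)u+(\alpha+2)u'-14\omega/\tau.$$

Passing from $u,u'$ to $\kappa_n,\kappa_{n+1}$ costs $4\alpha\omega\le6\omega$.

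(2) Put $M_k=Z_k-G_k$. By (2.5),

$$Q_{li}\le\widehat Q_{li}:=\varphi_l-\varphi_i-[G_i,M_l-M_i].$$

Below, $\sum$ runs over $n<k<n'$. Combine the first inequality of (2.7) for $(n,n'-1)$ and $(n,n')$, with weights $1-1/r_{n'}$ and $1/r_{n'}$. Combine the second for $(n+1,n')$ and $(n,n')$, with weights $1/r_n$ and $\beta/r_n$. All four weights are nonnegative, and adding gives

$$\sum r_k(\widehat Q_{nk}+\widehat Q_{n'k})+\widehat Q_{nn'}+\beta\widehat Q_{n'n}\ge-2(b+\beta)\omega.\tag{2.10}$$

Let $\delta_k^\circ=2r_k\varphi_k+r_k(2-r_k)[G_k]$. Expanding the form shows that

$$2r_k\widehat Q_{lk}=2r_k\varphi_l-\delta_k^\circ+[Z_k-M_l]-[Z_{k+1}-M_l].$$

With $U=Z_{n+1}-Z_{n'}$, we have $Z_{n+1}-M_n=-\beta G_n$ and $M_n-M_{n'}=\beta G_n+U+G_{n'}$. Therefore

$$\sum r_k(\widehat Q_{nk}+\widehat Q_{n'k})=(b-1)(\varphi_n+\varphi_{n'})-\sum\delta_k^\circ+[U,G_{n'}-\beta G_n],$$

$$\widehat Q_{nn'}+\beta\widehat Q_{n'n}=(1-\beta)(\varphi_n-\varphi_{n'})-[U,G_{n'}-\beta G_n]-[G_{n'}]+\beta^2[G_n].$$

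The terms containing $U$ cancel in (2.10). Finally, $\sum\delta_k+\kappa_{n'}\le\sum\delta_k^\circ+[G_{n'}]+4b\omega$ and $[G_n]\le\kappa_n$, which gives (2.9). □

**Lemma 2.7.** *Suppose that $(r_m,\dots,r_N)$ is a cycle $(P,\alpha)$ with $\alpha\le q(2+|P|)$, where $0<q<1$. There are $c,K>0$, depending only on $\tau$ and $q$, such that*

$$\sum_{k=m}^N\delta_k\ge c\Big(r_N^2\|w_N\|^2+\frac1S\max_{m\le k\le N}\|w_k\|^2\Big)-KS^4\omega,\tag{2.11}$$

$$\sum_{m\le k<n}\delta_k\ge-KS^4\omega\qquad(m\le n\le N).\tag{2.12}$$

*If $\varepsilon=0$, then also $\sum_{m\le k<N}\delta_k\ge2|P|(f_N+\gamma_N)$.*

*Proof.* If $P$ is empty and $\alpha<1$, the assertions follow from Lemma 2.4. So assume $\alpha\ge1$. Consider a string $T\in\mathcal P$ that occupies consecutive indices of the block and is immediately followed by an index $n'\le N$ with $r_{n'}\ge1$. Write $D(T)$ for the sum of $\delta_k$ over $T$, and put $s=1+|T|$.

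*Step 1.* We prove by induction on the construction of $T$ that

$$D(T)\ge2(s-1)\varphi_{n'}+(s^2-1)\kappa_{n'}-E_T,\qquad E_T:=K_0s^2(\#T)\omega.\tag{2.13}$$

For a string with entries at most $\sqrt2$, append the entries one at a time. If the current sum is $H$ and the next entry is $r=r_n$, Lemma 2.6(1) gives

$$\begin{aligned}2H\varphi_n+H(H+2)\kappa_n+\delta_n&=(H+r)\big(2\varphi_n+(H+2-r)\kappa_n\big)\\&\ge(H+r)\big(2\varphi_{n+1}+(H+r+2)\kappa_{n+1}\big)-K_0s^2\omega.\end{aligned}$$

This proves (2.13) for such strings.

Next let $T=(A,1+\beta,B)$ as in Definition 2.1(2), with the middle entry at index $n$. Then $s=a+b+\beta$ and $\beta s=ab$. Inserting (2.13) for $B$ into (2.9), and using $\beta<b$, we find

$$(b-\beta)(\varphi_n-\varphi_{n'})+\beta^2\kappa_n-b^2\kappa_{n'}\ge-E_B-12b\omega.$$

Multiply by $\lambda=s^2/b^2-1$. The relation $\beta s=ab$ gives $\lambda(b-\beta)=2(a+\beta)$ and $\lambda\beta^2=a^2-\beta^2$. Together with (2.13) for $A$, this yields

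$$\begin{aligned}D(A)+\delta_n&\ge2(a+\beta)\varphi_n+(a^2-\beta^2)\kappa_n-E_A\\&\ge2(a+\beta)\varphi_{n'}+(s^2-b^2)\kappa_{n'}-E_A-\lambda E_B-12s^2\omega.\end{aligned}\tag{2.14}$$

Now add (2.13) for $B$. Since $E_A+(1+\lambda)E_B+12s^2\omega\le E_T$, we obtain (2.13) for $T$.

For $T=P$ and $\varepsilon=0$, (2.13) implies the last assertion of the lemma, because $2\varphi_N+\kappa_N=2(f_N+\gamma_N)$ and $\kappa_N\ge0$.

*Step 2.* Put $\omega_1=K_0S^3\omega/\tau$. Since $\#T\le S/\tau$, we have $E_T\le\omega_1$. We claim that

$$sD(T)\ge\frac\tau2\sum_{k\in T}\kappa_k-2S(\#T)\omega_1,\tag{2.15}$$

and that the sum of $\delta_k$ over any initial segment of $T$ is at least $-(\#T)\omega_1$.

If all entries are at most $\sqrt2$, both claims hold because Lemma 2.4 gives $\delta_k\ge\tau\kappa_k/2$. Let $T=(A,1+\beta,B)$. Since $\varphi_n,\varphi_{n'}\ge0$, (2.13) gives $D(A)\ge(a^2-1)\kappa_n-\omega_1$ and $D(B)\ge-\omega_1$. Also $\delta_n\ge(1-\beta^2)\kappa_n$. Hence

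$$sD(T)\ge aD(A)+bD(B)+\big((b+\beta)(a^2-1)+s(1-\beta^2)\big)\kappa_n-2S\omega_1.$$

The coefficient of $\kappa_n$ equals $a+(b+\beta)a^2-ab\beta$, which is at least $1$ because $\beta<a$. So (2.15) follows by induction.

The first line of (2.14) gives $D(A)+\delta_n\ge-\omega_1$. The claim on initial segments therefore also follows by induction, and it proves (2.12).

*Step 3.* Let $H=|P|$. The hypothesis on $\alpha$ gives $\alpha(\alpha/q-2)\le\alpha H\le qH(H+2)$. By (2.13) and $\varphi_N\ge0$,

$$qD(P)+\delta_N\ge\big(qH(H+2)+\alpha(2-\alpha)\big)\kappa_N-\omega_1\ge(1-q)\alpha^2\kappa_N-\omega_1.$$

Since $\#P\le(1+H)/\tau$, (2.15) gives

$$D(P)\ge\frac\tau{2S}\sum_{m\le k<N}\kappa_k-\frac{2S\omega_1}\tau.$$

Add $1-q$ times this inequality to the preceding one, and use $\kappa_k\ge\|w_k\|^2$. This proves (2.11). □

One further kind of block is needed for period two.

**Lemma 2.8.** *Let $N=m+1$, $\sqrt2<r_m<2$ and $1\le r_N<r_m/(r_m-1)$. Then (2.11) and (2.12) hold with constants depending only on $r_m$ and $r_N$.*

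*Proof.* Put $\beta=r_m-1$ and $\lambda=\beta^{-2}-1$. Both $\varphi_m$ and $\varphi_N$ are nonnegative, so (2.9) with $b=1$ gives

$$\kappa_N\le(1-\beta)\varphi_m+\beta^2\kappa_m+12\omega.$$

Since $\beta>\sqrt2-1$, we have $\lambda(1-\beta)\le2(1+\beta)$. Hence $\delta_m\ge\lambda\kappa_N-12\lambda\omega$. Also $\delta_m\ge(1-\beta^2)\kappa_m\ge0$, which proves (2.12). For $0<t<1$ we get

$$\delta_m+\delta_N\ge t(1-\beta^2)\kappa_m+\big((1-t)\lambda+r_N(2-r_N)\big)\kappa_N-12\lambda\omega.$$

As $\lambda+r_N(2-r_N)=\beta^{-2}-(r_N-1)^2>0$, a small $t$ gives (2.11). □

## 3. Main result

**Theorem 3.1.** *Let $f:\mathcal H\to\mathbb R$ be convex with $L$-Lipschitz gradient, let $\Omega\ne\emptyset$, and let $h:C\to C$ be a $\rho$-contraction. Assume that $\liminf r_n>0$ and that, from some index on, $(Lr_n)$ is a concatenation of cycles $(P_j,\alpha_j)$ with*

$$\limsup_{j\to\infty}\frac{\alpha_j}{2+|P_j|}<1.\tag{3.1}$$

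*Let the $j$th cycle occupy the indices $m_j,\dots,N_j$. Assume that $(\theta_n)\subseteq[0,1]$ satisfies (1.3) and*

$$(1+|P_j|+\alpha_j)^9\sum_{m_j\le k<N_j}\theta_k\to0.\tag{3.2}$$

*Condition (3.2) is automatic if $\sup_j|P_j|<\infty$. Then the sequence generated by (1.2) converges strongly to the point $x^*\in\Omega$ that satisfies*

$$\langle(I-h)x^*,y-x^*\rangle\ge0\qquad\forall y\in\Omega.\tag{3.3}$$

*If moreover the sum in (3.2) is zero for all large $j$, then*

$$|P_j|\,\big(f(x_{N_j})-f(x^*)\big)\to0.\tag{3.4}$$

*Proof.* The contraction $P_\Omega h$ has a unique fixed point $x^*$, and (3.3) characterizes it. We use Section 2 with $L=1$ and $z=x^*$. Choose $\tau\in(0,1]$ and $q\in(0,1)$ such that $r_n\ge\tau$ and $\alpha_j\le q(2+|P_j|)$ eventually. If $|P_j|$ is bounded, then so are $\alpha_j$ and the number of steps in a cycle, and (3.2) follows from $\theta_n\to0$.

We work on the $j$th cycle, with $j$ large, and usually omit the subscript $j$. Positive constants $c,K$ may change from line to line but do not depend on $j$, and $o(1)$ refers to $j\to\infty$. Put

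$$Y=y_{N+1},\qquad R=1+\|Y-z\|,\qquad d=\big(\|x_N-Y\|^2+\bar\sigma^2+\mu^2/S\big)^{1/2},$$

$$\theta'=\sum_{m\le k<N}\theta_k,\qquad\Theta=\theta'+\theta_N,\qquad\eta=\theta_N+S^{9/2}\theta'.$$

By (1.3) and (3.2),

$$\Theta\to0,\qquad\sum_j\Theta_j=\infty,\qquad S^9\theta'\to0,\qquad\eta^2\le o(1)\Theta.\tag{3.5}$$

We shall show that the nonnegative quantity

$$W_n=\|x_n-z\|^2+2\gamma(y_n)+\tfrac2\tau\|e_n\|^2$$

tends to zero along $n=m_j$.

*Step 1: summation over a cycle.* Let

$$J_k=\|x_{k+1}-z\|^2-\|y_{k+1}-z\|^2=2\langle e_{k+1},y_{k+1}-z\rangle+\|e_{k+1}\|^2.$$

Young's inequality gives $\|x_m-z\|^2+2\gamma_m\le W_m+\tau\bar\sigma^2/2$. Summing (2.6), we obtain for $m\le n\le N+1$

$$\|x_n-z\|^2+2\gamma_n\le W_m+\tfrac\tau2\bar\sigma^2+\sum_{m\le k<n}\big(J_k-\delta_k-r_k\|\sigma_k\|^2\big)+KS\omega.\tag{3.6}$$

We have $\sum_{k=m}^Nr_k\|\sigma_k\|^2\ge\tau\bar\sigma^2$, $\mu^2\le2\max\|w_k\|^2+8\bar\sigma^2$ and $S^4\omega\le KS^{9/2}\varepsilon d$. So (3.6) with $n=N+1$, together with (2.11), gives

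$$W_{N+1}+cd^2\le W_m+\sum_{k=m}^NJ_k+KS^{9/2}\varepsilon d+K\|e_{N+1}\|^2.\tag{3.7}$$

*Step 2: the viscosity terms.* Let $v=h(Y)-Y$, so that $\|v\|\le KR$. Let $\Lambda$ be the largest of the numbers $\|x_k-Y\|$ and $\|y_{k+1}-Y\|$ for $m\le k<N$, with $\Lambda=0$ if $m=N$. Comparison with the points $X_k$ shows that

$$\Lambda\le S\mu+\varepsilon\le S^{3/2}d+\varepsilon.$$

Since $e_{k+1}=\theta_k(h(x_k)-y_{k+1})$,

$$\|e_{k+1}-\theta_kv\|\le2\theta_k\Lambda\quad(m\le k<N),\qquad\|e_{N+1}-\theta_Nv\|\le\theta_Nd.$$

Thus $\varepsilon\le\theta'(KR+2S^{3/2}d+2\varepsilon)$. Once $\theta'\le1/4$, it follows that

$$\varepsilon\le K\theta'(R+S^{3/2}d),\qquad\Lambda\le K(\theta'R+S^{3/2}d),\qquad\|e_{N+1}\|\le K\theta_N(R+d).\tag{3.8}$$

The same estimates for $e_{k+1}-\theta_kv$ give

$$\sum_{k=m}^NJ_k\le2\Theta\langle v,Y-z\rangle+4\theta'\Lambda R+2\varepsilon\Lambda+\varepsilon^2+2\theta_NdR+\|e_{N+1}\|^2.$$

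By (3.8), each of the quantities

$$S^{9/2}\varepsilon d,\quad\theta'\Lambda R,\quad\varepsilon\Lambda,\quad\varepsilon^2,\quad\theta_NdR,\quad\|e_{N+1}\|^2$$

is at most

$$K(\eta^2R^2+\eta Rd)+K(S^6\theta'+\theta_N^2)d^2.\tag{3.9}$$

Insert these bounds into (3.7). Young's inequality and (3.5) then yield

$$W_{N+1}+cd^2\le W_m+2\Theta\langle v,Y-z\rangle+o(1)\Theta R^2.\tag{3.10}$$

Because $h$ is a $\rho$-contraction,

$$\langle v,Y-z\rangle\le\langle h(z)-z,Y-z\rangle-(1-\rho)\|Y-z\|^2.$$

By (2.2), $\gamma(Y)\le\bar\sigma\|Y-z\|$. With (3.8), this gives

$$W_{N+1}\le3\|Y-z\|^2+Kd^2+o(1)R^2.$$

Multiply the last inequality by $c_1\Theta$, where $c_1=(1-\rho)/3$, and add it to (3.10). Using $R^2\le2+2\|Y-z\|^2$, we obtain a constant $c_2>0$ such that, for large $j$,

$$(1+c_1\Theta_j)W_{m_{j+1}}+c_2d_j^2\le W_{m_j}+\Theta_j\xi_j,\tag{3.11}$$

where

$$\xi_j=2\langle h(z)-z,Y_j-z\rangle-\frac{1-\rho}2\|Y_j-z\|^2+o(1).$$

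In particular, $(\xi_j)$ is bounded above.

*Step 3: convergence at the ends of the cycles.* Put $b_j=\max\{0,\xi_j-c_2d_j^2/\Theta_j\}$ if $\Theta_j>0$, and $b_j=0$ otherwise. We claim that $b_j\to0$.

Suppose instead that $b_j\ge\zeta>0$ along a subsequence. Along it, $\xi_j\ge\zeta$, so $(Y_j)$ is bounded. Also $c_2d_j^2\le\Theta_j\xi_j$, so $d_j\to0$. Passing to a further subsequence, assume $Y_j\rightharpoonup\bar Y\in C$. Then $x_{N_j}-Y_j\to0$ and $\|g_{N_j}\|\le d_j/\tau+d_j\to0$. By (2.1) and (2.2), $f_{N_j}\to0$ and $\gamma(Y_j)\to0$. Hence

$$f(x_{N_j})-f(z)=f_{N_j}+\gamma(Y_j)+\langle p,x_{N_j}-Y_j\rangle\to0.$$

Weak lower semicontinuity gives $\bar Y\in\Omega$. By (3.3), $\limsup\xi_j\le0$ along the subsequence. This contradicts $\xi_j\ge\zeta$ and proves the claim.

With $a_j=c_1\Theta_j/(1+c_1\Theta_j)$, (3.11) implies

$$W_{m_{j+1}}\le(1-a_j)W_{m_j}+a_jb_j/c_1.$$

Lemma 2.3 gives $W_{m_j}\to0$. Consequently $Y_j\to z$, and (3.11) shows that $d_j\to0$.

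*Step 4: the remaining iterates.* For $m\le n\le N$, (3.6) and (2.12) give

$$\|x_n-z\|^2\le W_m+\tfrac\tau2d^2+KS^{9/2}\varepsilon d+2\varepsilon(R+\Lambda)+\varepsilon^2.$$

The right side does not depend on $n$. It tends to zero by (3.5), (3.8) and (3.9), since $R\to1$ and $d\to0$. Thus the whole sequence $(x_n)$ converges strongly to $z=x^*$.

Finally, suppose that $\theta'=0$. Then $\varepsilon=\omega=0$ and $J_k=0$ for $m\le k<N$. If $P$ is nonempty, then $x_N=y_N$ and $f_N+\gamma_N=f(x_N)-f(z)$. The last assertion of Lemma 2.7, with (3.6) for $n=N$, gives

$$2|P|\big(f(x_N)-f(z)\big)\le W_m+\tfrac\tau2d^2\to0.$$

This proves (3.4). □

**Remark 3.2.** If every $P_j$ is empty, then (3.2) is vacuous and the assumptions on the steps reduce to (1.4). This case is [5, Theorem 3.1]. The exponent $9$ in (3.2) is not claimed to be optimal. Note also that the proof of strong convergence uses the form of the cycles only through (2.11) and (2.12).

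Given $L$, call a step sequence *universal* if (1.2) converges strongly to $x^*$ for all $\mathcal H,C,f,h,x_0$ as in Section 1 and all weights satisfying (1.3). The result of Cui and Wang says that (1.4) implies universality.

**Corollary 3.3.** *Let $P\in\mathcal P$ and $\alpha\ge1$, and let $(Lr_n)$ repeat the string $(P,\alpha)$ periodically. Then $(r_n)$ is universal if and only if $\alpha<2+|P|$. In particular, there are universal periodic sequences with arbitrarily large average step.*

*Proof.* Sufficiency follows from Theorem 3.1. For necessity we build a periodic orbit on the Huber function, a familiar worst case for gradient descent (see [14]; for periodic orbits as counterexamples, see [6]).

Suppose $\alpha\ge2+|P|$. Take $\mathcal H=C=\mathbb R$ and $f'(x)=\max\{-1,\min\{x,1\}\}$, so that $\Omega=\{0\}$. Let $u=(|P|+\alpha)/2$, $x_0=u$ and $h\equiv u$. With $\nu=\#P+1$, put $\theta_{2k\nu-1}=1/k$ for $k\ge1$, and $\theta_n=0$ otherwise. Then (1.3) holds.

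Since $u-|P|\ge1$, all gradients in the first period equal $1$, so $x_\nu=-u$. By symmetry, $y_{2\nu}=u=h(x_{2\nu-1})$, and therefore $x_{2\nu}=u$. The orbit is periodic and does not converge. This argument works for any string $P$ of positive numbers.

For the last assertion, the cycle $(\pi_j,1)$ has average entry $(\chi/2)^j$. □

**Corollary 3.4.** *A sequence that alternates between two steps $r,r'>0$ is universal if and only if*

$$|r-r'|<\frac2L\qquad\text{and}\qquad\frac1r+\frac1{r'}>L.\tag{3.12}$$

*Proof.* Let $L=1$ and $r\le r'$. Assume (3.12), which forces $r<2$. There are three cases.

- If $r'<2$, apply Theorem 3.1 with cycles of one step.
- If $r'\ge2$ and $r\le\sqrt2$, apply it with $P_j=(r)$ and $\alpha_j=r'<2+r$.
- If $r'\ge2$ and $\sqrt2<r<2$, then $r'<r/(r-1)$. Lemma 2.8 supplies (2.11) and (2.12) for the blocks $(r,r')$, and the proof of Theorem 3.1 applies by Remark 3.2.

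Conversely, if $r'\ge r+2$, use the periodic orbit from Corollary 3.3 with $P=(r)$, started at the appropriate phase. If $1/r+1/r'\le1$, then $(1-r)(1-r')\ge1$. Take $\mathcal H=C=\mathbb R$, $f(x)=x^2/2$, $h\equiv1$, $x_0=1$, $\theta_{2k}=0$ and $\theta_{2k+1}=1/(k+1)$. Then

$$x_{2k+2}=\theta_{2k+1}+(1-\theta_{2k+1})(1-r)(1-r')x_{2k}.$$

By induction, $x_{2k}\ge1$ for all $k$, whereas $x^*=0$. □

For example, the steps $\sqrt2/L$ and $3.4/L$ may be alternated, although their average exceeds $2.4/L$.

**Corollary 3.5.** *Let $(Lr_n)$ be the concatenation of $(\pi_0,1),(\pi_1,1),(\pi_2,1),\dots$. Put $\theta_n=1/(j+1)$ if $n=2^{j+1}-2$ for some $j\ge0$, and $\theta_n=0$ otherwise. Then, for every problem as in Section 1, $x_n\to x^*$ strongly and*

$$\min_{k\le n}f(x_k)-f(x^*)=o\big(n^{-\log_2(1+\sqrt2)}\big).$$

*For constant $h\equiv u\in C$, the limit is $P_\Omega u$.*

*Proof.* The $j$th cycle ends at $N_j=2^{j+1}-2$, and the sum in (3.2) is zero. Theorem 3.1 gives strong convergence and $f(x_{N_j})-f(x^*)=o(\chi^{-j})$. Given $n$, use the largest $j$ with $N_j\le n$. □

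**Remark 3.6.** The exponent in Corollary 3.5 is $1.2715\ldots$, and it cannot be guaranteed with steps at most $2/L$, whatever the weights. Take $L=1$, $C=[0,1]$, $h\equiv1$ and $x_0=1$. Let $f(x)=x^{10}/90$ on $[-1,1]$, continued by its tangent lines. If $r_n\le2$, then

$$x_{n+1}\ge x_n(1-2x_n^8/9)>0.$$

Hence $x_{n+1}^{-8}\le x_n^{-8}+K$ for an absolute constant $K$, and $f(x_n)-f(x^*)\ge c(n+1)^{-5/4}$ for all $n$.

**Remark 3.7.** Unbounded steps are compatible with any prescribed weights satisfying (1.3), such as $\theta_n=1/(n+1)$. Use the cycles $(\pi_{k_j},1)$, where $k_j\to\infty$ so slowly that

$$2^{k_j}(1+\chi^{k_j})^9\sup_{n\ge j}\theta_n\to0.$$

Then (3.2) holds, so $x_n\to x^*$ strongly, while the average step over the $j$th cycle tends to infinity.
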